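# Net-Load Balancing with Additive Error Guarantees in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A grid operator who balances supply and demand by discrete curtailment must meet a target in each of $T$ intervals and respect a cap on total curtailment. For $M$ nodes with $N$ strategies each, Kuppannagari, Kannan and Prasanna obtain at most the optimal cost with relative constraint violation $\epsilon$. Their runtime is quadratic in $M$ and cubic in $T$, and the violation grows with the grid. We improve both the accuracy and the runtime.

Let $\Delta$ be the largest curtailment of one node in one interval. Let $\rho$ be an exponent for $(\min,+)$-convolution; $\rho=1.834$ is known. For arbitrary integer costs, we give a randomized $\tilde O(MNT+MT\epsilon^{-\rho})$ time algorithm that keeps the earlier guarantee and also misses each target by at most $\epsilon\Delta$. If not curtailing is always a cheapest strategy, one more factor $1/\epsilon$ in time brings all $T+1$ violations, including that of the cap, down to $\epsilon\Delta$. Both algorithms are near-linear in the input size for fixed $\epsilon$.

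## 1 Introduction

In a grid with many PV installations, generation and load can differ in either direction. The operator closes the gap by curtailing loads or disconnecting PV modules. Each node offers only a discrete set of curtailment values, and finding a cheapest feasible schedule is NP-hard [1].

The main theorem of Kuppannagari, Kannan and Prasanna [1, Theorem 5.1] relaxes the constraints. Their schedule costs at most the optimum, achieves a $1-\epsilon$ fraction of each target $\Gamma_t$, and exceeds the cap $\Gamma$ by a factor of at most $1+\epsilon$. Assuming $\Gamma=O(T\min_t\Gamma_t)$, it is found in time
$$O(M^2NT^2/\epsilon+M^2T^3/\epsilon^2).$$

In a large grid, a relative error $\epsilon$ can equal the entire contribution of $\epsilon M$ nodes in every interval. Rounding more finely reduces this error, but the tables then grow with the number of rounding errors being added up.

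We show that this accumulation can be avoided. Our algorithms store partial schedules that are good at several prices of curtailment. The errors made in different parts of the grid can then be made to cancel without raising the cost. When not curtailing is cheapest, a second argument cancels errors across intervals, even though each interval must keep its own target.

## 2 Related Works

The closest work is [1]. Its journal version [2] develops the framework further.

A single interval is a multiple-choice knapsack problem with a two-sided constraint. Chan [5] approximates knapsack by merging tables with $(\min,+)$-convolution. Bringmann, Fischer and Nakos [6, Theorem 13] approximate minimum-cost multiple-choice knapsack within $1+\epsilon$ in time $\tilde O(MN+M/\epsilon^2)$. Alman and Vassilevska Williams [10] showed that $(\min,+)$-convolution is truly subquadratic. Chen, Lian, Mao and Zhang [7] transfer any convolution exponent $\rho$ to 0–1 knapsack, obtaining time $\tilde O(M+\epsilon^{-\rho})$ for $M$ items. These schemes have one constraint and a relative error. Reducing their error to an $\epsilon$ fraction of one item means replacing $\epsilon$ by $\epsilon/M$ in general.

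Exact algorithms for multiple-choice knapsack with integer weights up to $w$ are due to Pawlewicz [8] and Vaughn [9]. The latter takes time $\tilde O(MN+w^2\min\{M,w\})$. Rounding to error $\epsilon\Delta$ gives $w=M/\epsilon$, and hence time $\tilde O(MN+M^3/\epsilon^2)$ for one constraint.

Error equal to $\epsilon$ times the largest item was studied for scheduling by Buchem et al. [3], and for integer programs by Brinkop et al. [4]. Our contribution is to reach this accuracy in near-linear time for a problem with $T+1$ constraints.

We borrow several ideas. Random grouping in a binary tree, which keeps tables narrow, is from [9]. Merging convex hulls by slope is the classical solution of the multiple-choice knapsack LP [12]. The principle that convexification errors do not add up is the Shapley–Folkman lemma [13]. Interpolating between two Lagrangian solutions is standard, as in [14].

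## 3 Our Contributions

All results are for feasible instances with integer data, and give cost at most the optimum.

1. For arbitrary costs, we obtain target violation $\epsilon\min\{\Gamma_t,\Delta\}$ and cap violation at most $\epsilon\Gamma$. The time is $\tilde O(MNT+MT\epsilon^{-\rho})$ with randomization and $\tilde O(MNT+(MT/\epsilon)^\rho)$ without. No bound on $\Gamma/\min_t\Gamma_t$ is assumed (Theorem 5.2).
2. When not curtailing is always cheapest, we also reduce the cap violation to $\epsilon\Delta$, in randomized time $\tilde O(MNT/\epsilon+MT\epsilon^{-1-\rho})$. No violation then grows with $M$ or $T$ (Theorem 5.4).
3. We give a way to compress sums of strategy sets whose error is only polylogarithmic in the number of sets, and which loses nothing in the convolution exponent (Lemma 5.1).

## 4 Net-Load Balancing in Smart Grids

### 4.1 Curtailment Strategies

Strategy $j$ of node $b$ in interval $t$ curtails $\gamma_{bj}(t)$ at cost $c_{bj}(t)$. These are nonnegative integers, and $\Gamma_t$ and $\Gamma$ are positive integers. As in [1], every node has a *default* strategy of curtailment $0$ in every interval.

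We delete strategies that curtail more than $\Gamma$ and put
$$\Delta=\max_{b,j,t}\gamma_{bj}(t)\le\Gamma,\qquad \eta_t=\min\{\Gamma_t,\Delta\}.$$

### 4.2 Curtailment Cost

We say that *defaults are cheapest* if, for each node and interval, no strategy costs less than the default. This holds whenever cost is nondecreasing in curtailment, as it is for the linear and quadratic costs of [1]. Only Theorem 5.4 uses this assumption.

## 5 Net-Load Balancing Algorithms

### 5.1 Model and ILP Formulation

Write $y_t=\sum_{b,j}\gamma_{bj}(t)x_{bj}(t)$. The problem is
$$\min\sum_{b,j,t}c_{bj}(t)x_{bj}(t)\quad\text{s.t.}\quad y_t\ge\Gamma_t\ \ \forall t,\qquad \sum_t y_t\le\Gamma,\qquad \sum_jx_{bj}(t)=1\ \ \forall b,t,$$
with all $x_{bj}(t)\in\{0,1\}$. We assume it is feasible and call its value OPT. Without loss of generality, $\epsilon\le1$ is a power of two. The notation $\tilde O$ hides factors polylogarithmic in $M,N,T,1/\epsilon$ and the largest input number.

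Fix $\rho\in[1,2]$ such that the convolution $s\mapsto\min_{i+j=s}(F[i]+G[j])$ of integer arrays of length $n$ can be computed deterministically in time $\tilde O(n^\rho)$, up to a factor polynomial in the bit length of the entries. Infinite entries and minimizing pairs are handled at no extra cost [7, Lemma 2.1]. The direct method gives $\rho=2$. By [11, Lemma 3.9], which is based on an algorithm of Liu, one may take $\rho=1.834$.

### 5.2 Combining Strategy Sets

A partial schedule is a point $p=(y(p),c(p))\in\mathbb Z^2$, giving its curtailment and cost. Every computed sum keeps pointers to its summands, so schedules can be recovered. The *width* $w(A)$ of a finite set $A$ is the difference between its largest and smallest $y$-values. Put $\varphi_\lambda(p)=c(p)-\lambda y(p)$.

The basic task is to approximate $A_1+\dots+A_m$ within a tolerance $\tau\le D$, where every $A_i$ is nonempty and has width at most $D$. Pad with copies of $\{(0,0)\}$ so that $m=2^L$ with $L\ge1$. Let $W=\sum_iw(A_i)$. Let $K$ be the least positive integer such that $2^K$ exceeds both $W$ and the sum of the cost ranges of the $A_i$, and such that
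$$\delta:=\frac{\tau}{(4K+2)L}\quad\text{satisfies}\quad 2^K\delta\ge W.$$

Let $\Lambda_0=\{0\}\cup\{\pm2^i:-K\le i\le K\}$. Obtain $\Lambda_{k+1}$ from $\Lambda_k$ by inserting the midpoint of every two consecutive elements. Thus $|\Lambda_k|=O(K2^k)$.

A *chain* of $A$ is a sequence of points of $A$ on its lower convex hull, increasing in $y$, that contains all vertices of that hull and has consecutive $y$-gaps at most $D$. Every set is stored with a chain. For an input set we use the hull vertices.

**Algorithm 1: Merge$(A,B)$**

1. Start at the sum of the first points of the two chains, and append the edges of both chains in order of slope. This is a chain of $A+B$. Put its points in $R$.
2. For each $k\ge0$ with $2^k\delta<w(A)+w(B)$, and each $\lambda\in\Lambda_k$:
   - Cut the $y$-axis into cells $[i2^{k-1}\delta,(i+1)2^{k-1}\delta)$.
   - Let $F[i]$ and $G[i]$ be the minima of $\varphi_\lambda$ in cell $i$ over $A$ and $B$, respectively.
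   - Convolve $F$ and $G$. For each finite output, add to $R$ the sum of two points attaining it.
3. Return $R$.

When $k$ grows by one, the number of slopes doubles and the array length halves. The total size of the convolutions is therefore about the same for every $k$.

**Algorithm 2: Combine$(A_1,\dots,A_m;D,\tau,y_0)$**

1. Give each $A_i$ a *center* $z_i$ between its smallest and largest $y$-value, with $\sum_iz_i$ as close to $y_0$ as possible.
2. For $\ell=1,\dots,L$:
   - Shuffle the current sets uniformly at random and merge consecutive pairs. The center $z$ of a merged set is the sum of the two centers.
   - Let $B_\ell=10D\sqrt{2^\ell\ln(4m^2)}$. *Trim* each merged set: delete all points to the left of the last chain point with $y\le z-B_\ell$, and all points to the right of the first chain point with $y\ge z+B_\ell$. If such a chain point does not exist, delete nothing on that side.
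3. Return the remaining set $R$.

The deterministic version omits shuffling and trimming.

**Lemma 5.1.** *Let the $A_i$ have $n$ points in total. Say that $p\in A_1+\dots+A_m$ is represented if some $q\in R$ has $c(q)\le c(p)$ and $|y(q)-y(p)|\le\tau$.*

*(a) The deterministic version represents every $p$, in time $\tilde O(n+(W/\tau)^\rho)$.*

*(b) The randomized version represents each fixed $p$ with $|y(p)-y_0|\le D$ with probability at least $1/2$, in time $\tilde O(n+m(D/\tau)^\rho)$.*

The proof is in Appendix B. Below, each randomized call is repeated logarithmically often with fresh randomness, and the outputs are united.

### 5.3 Minimum Cost Net-Load Balancing

We first build a list of candidate schedules for one interval. Its parameters are an accuracy $\alpha\le1/2$, a price $\nu\ge0$, and a bound $U\ge\eta_t$ on the excess over the target.

**Algorithm 3: List$(t,\nu,U)$**

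1. For each $r\in\{\eta_t,2\eta_t,4\eta_t,\dots\}$ with $r<2U$:
   - Let $A_b$ consist of the strategies of node $b$ in interval $t$ that curtail at most $\Gamma_t+r$. Give them costs $c+\nu\gamma$, scaled to integers.
   - Run Combine$(A_1,\dots,A_M;2r,\alpha r,\Gamma_t)$.
2. Return, with their original costs, all resulting points with $\Gamma_t-\alpha\eta_t\le y\le\Gamma_t+2U$.

Put $Z=\Gamma-\sum_t(\Gamma_t-\eta_t)$, so that $\sum_t\eta_t\le Z\le\Gamma$.

**Algorithm 4: Minimum Cost Net-Load Balancing**

1. With $\alpha=\epsilon/4$, compute $R_t=$ List$(t,0,Z)$ for every $t$.
2. Run Combine$(R_1,\dots,R_T;3Z,\alpha Z,\Gamma)$.
3. Output the cheapest resulting point with $y\le\Gamma+\epsilon Z$.

An algorithm reports failure if a set it needs is empty.

**Theorem 5.2.** *For arbitrary costs, Algorithm 4 runs in time $\tilde O(MNT+MT\epsilon^{-\rho})$. With probability at least $0.99$ it returns a schedule of cost at most OPT with*
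$$y_t\ge\Gamma_t-\epsilon\min\{\Gamma_t,\Delta\}\quad\forall t,\qquad \sum_ty_t\le\Gamma+\epsilon Z\le(1+\epsilon)\Gamma.$$
*Its deterministic version always returns such a schedule, in time $\tilde O(MNT+(MT/\epsilon)^\rho)$.*

**Corollary 5.3.** *Suppose $\sum_b\max_j\gamma_{bj}(t)\le\kappa\Gamma_t$ for all $t$. Then a schedule of cost at most OPT with $y_t\ge(1-\epsilon)\Gamma_t$ and $\sum_ty_t\le(1+\epsilon)\Gamma$ can be found with probability at least $0.99$ in time $\tilde O(MNT+T(\kappa/\epsilon)^\rho)$.*

Both are proved in Appendix C.

### 5.4 Net-Load Balancing with Error Independent of the Horizon

In Algorithm 4, the errors of the $T$ lists still add up in the cap. Lemma 5.1 cannot be applied to all intervals at once, because its cancellations may push an interval below its target. We instead compute each list at many prices.

Let $P$ be the least power of two, at least $1$, that exceeds the sum of all costs. Let $\zeta$ be the largest power of two that is at most $1/(6T\Delta)$, and let $J=256/\epsilon$. The price grid is
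$$\Pi=\{0\}\cup\{2^i(1+j/J):\ \zeta\le2^i<P,\ \ j=0,\dots,J\}.$$
With $\alpha=\epsilon/8$, write $R_t(\nu)=$ List$(t,\nu,\Delta)$. Let $o_t(\nu)$ minimize $c+\nu y$ over $R_t(\nu)$, and let $o(\nu)$ be the schedule formed by these points.

**Algorithm 5: Net-Load Balancing with Uniform Additive Error**

1. If $o(0)$ satisfies the cap, output it.
2. Bisect $[0,P]$ to find $\nu_1<\nu_2\le\nu_1+\zeta$ such that $o(\nu_1)$ violates the cap and $o(\nu_2)$ satisfies it.
3. Let $R_t$ be the union of the lists $R_t(\nu)$ over $\nu\in\Pi\cup\{\nu_1,\nu_2\}$, reusing the lists already computed.
4. Run Combine$(R_1,\dots,R_T;6\Delta,\epsilon\Delta/4,\Gamma)$.
5. Output the cheapest resulting point with $y\le\Gamma+\epsilon\Delta$.

**Theorem 5.4.** *Suppose defaults are cheapest. Algorithm 5 runs in time $\tilde O(MNT/\epsilon+MT\epsilon^{-1-\rho})$. With probability at least $0.99$ it returns a schedule of cost at most OPT with*
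$$y_t\ge\Gamma_t-\epsilon\min\{\Gamma_t,\Delta\}\quad\forall t,\qquad\sum_ty_t\le\Gamma+\epsilon\Delta.$$

The proof is in Appendix D.

## 6 Results and Analysis

Our comparison is theoretical. We report no experiments and have not optimized logarithmic factors.

### 6.1 Accuracy Analysis

One detail of [1] matters for the comparison. Its algorithm rounds all values up to multiples of $\mu=\epsilon\Gamma_{\min}/M$, where $\Gamma_{\min}=\min_t\Gamma_t$. Its appendix derives a cap violation of only $\mu$, but this rounding can exclude every feasible schedule.

For example, take $M=1$, $T=2$, curtailment values $\{0,1\}$, $\Gamma_t=1$, $\Gamma=2$ and $\epsilon=2/5$. Each interval needs $3$ rounded units, while the rounded cap is $5$.

Using the rounded cap $\lfloor\Gamma/\mu\rfloor+MT$ repairs this. The cap violation becomes $\epsilon T\Gamma_{\min}\le\epsilon\Gamma$, which is the guarantee stated in the theorem of [1]. We compare with this version.

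When $\Gamma_t=\Theta(M\Delta)$, Theorem 5.2 improves the target bound by a factor $\Theta(M)$. Theorem 5.4 also improves the cap bound by a factor $\Theta(MT)$.

### 6.2 Scalability Analysis

The table assumes $\Gamma_t=\Theta(M\Delta)$ and $\Gamma=O(T\Gamma_{\min})$. The accuracy parameter of [1] is rescaled to reach each guarantee. The last row assumes that defaults are cheapest.

| Target violation | Cap violation | Bound from [1] | This paper, up to logarithms |
|---|---|---|---|
| $\epsilon\Gamma_t$ | $\epsilon\Gamma$ | $M^2NT^2/\epsilon+M^2T^3/\epsilon^2$ | $MNT+T\epsilon^{-\rho}$ |
| $\epsilon\Delta$ | $\epsilon\Gamma$ | $M^3NT^2/\epsilon+M^4T^3/\epsilon^2$ | $MNT+MT\epsilon^{-\rho}$ |
| $\epsilon\Delta$ | $\epsilon\Delta$ | $M^3NT^3/\epsilon+M^4T^5/\epsilon^2$ | $MNT/\epsilon+MT\epsilon^{-1-\rho}$ |

For fixed $\epsilon$, our bounds match the input size up to logarithms. Appendix A shows that any better exponent of $1/\epsilon$ in Theorem 5.2 would carry over to a basic three-array $(\min,+)$ problem.

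## 7 Conclusions

When defaults are cheapest, one can attain at most the optimal cost with every constraint met to within an $\epsilon$ fraction of the largest single curtailment, in randomized near-linear time for fixed $\epsilon$. For arbitrary costs the same holds for the targets, with a relative error in the cap.

It remains open whether Theorem 5.4 extends to arbitrary costs, and whether its extra factor $1/\epsilon$ or its randomness can be removed. We have not treated the fairness and online variants of [1].

# Appendix

## A Hardness of Improving the Exponent

We use the usual encoding of convolution by knapsack.

**Proposition A.1.** *Suppose the guarantee of [1] can be attained for $M=3$ and $T=1$ in time $\tilde O(N+\epsilon^{-\beta})$, where $\beta\ge1$. Then $\min\{F_1[i]+F_2[j]+F_3[k]:i+j+k=n\}$ can be computed in time $\tilde O(n^\beta)$ for nonnegative integer arrays indexed by $0,\dots,n$.*

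*Proof.* Give node $b$ a free default and strategies of curtailment $3n+i$ and cost $F_b[i]$. Put $\Gamma_1=\Gamma=10n$ and take $\epsilon=\Theta(1/n)$ with $\epsilon\le1/(20n)$. By integrality, the output curtails exactly $10n$. Two nodes supply at most $8n$, so all three curtail, and their indices sum to $n$. The output cost is therefore the required minimum. ∎

## B Proof of Lemma 5.1

### B.1 One Merge

Call $R\subseteq X$ a *sketch* of $X$ if, for every $p\in X$, $0\le k\le K$ and $\lambda\in\Lambda_k$, some $q\in R$ satisfies
$$\varphi_\lambda(q)\le\varphi_\lambda(p),\qquad|y(q)-y(p)|\le\min\{2^k\delta,D\}.$$

**Lemma B.1.** *Let $w=w(A)+w(B)$. Algorithm 1 returns a sketch of $A+B$ with at most $|A|+|B|+\tilde O(w/\delta)$ points, in time $\tilde O(|A|+|B|+(w/\delta)^\rho)$.*

*Proof. Correctness:* Fix $p$, $k$ and $\lambda$. The point $p$ lies on or above a segment of the chain, possibly a single point. Hence an endpoint $q$ of that segment has $\varphi_\lambda(q)\le\varphi_\lambda(p)$ and $|y(q)-y(p)|\le\min\{D,w\}$. This suffices if $2^k\delta\ge\min\{D,w\}$.

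Otherwise step 2 processes $(k,\lambda)$. Write $p$ as a sum of points from cells $i$ and $j$. The point $q$ stored for output $i+j$ has $\varphi_\lambda(q)\le\varphi_\lambda(p)$. Both $y(p)$ and $y(q)$ lie in $[(i+j)2^{k-1}\delta,(i+j+2)2^{k-1}\delta)$, which has length $2^k\delta$.

*Runtime:* At most $K$ values of $k$ are processed. For each, compute the lower hull of the points in every cell. An array entry is then found by binary search on a hull. There are $O(K2^k)$ convolutions, each of length $O(w/(2^k\delta))$. Their entries become integers on multiplication by $2^{2K}$. As $\rho\ge1$, they take time $\tilde O((w/\delta)^\rho)$ in total, and they produce $\tilde O(w/\delta)$ points. ∎

### B.2 Cancelling the Errors

We first fix notation that is also used in Appendix D. Given reference points $p_i$ and finite sets $R_i$, let $q_i(\lambda)$ be a point of $R_i$ nearest to $p_i$ in the $y$-coordinate, among those with $\varphi_\lambda\le\varphi_\lambda(p_i)$. Its *shift* is $d_i(\lambda)=y(q_i(\lambda))-y(p_i)$. Its cost exceeds $c(p_i)$ by at most $\lambda d_i(\lambda)$. Write $d_I(\lambda)=\sum_{i\in I}d_i(\lambda)$.

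Choosing nearest points has the following consequence:
$$\lambda<\lambda'\ \text{ and }\ d_i(\lambda)<d_i(\lambda')\quad\Longrightarrow\quad d_i(\lambda)\le0\le d_i(\lambda').\tag{1}$$
Indeed, if $d_i(\lambda)>0$, then $q_i(\lambda)$ is also eligible for $\lambda'$ and is nearer than $q_i(\lambda')$. If $d_i(\lambda')<0$, then $q_i(\lambda')$ is also eligible for $\lambda$ and is nearer than $q_i(\lambda)$. Both are contradictions.

**Lemma B.2.** *Let $R_i$ be a sketch of $X_i\subset\mathbb Z^2$ for $i\in I_0$. Suppose $\sum_iw(X_i)\le W$ and every $X_i$ has cost range below $2^K$. For any $p_i\in X_i$ there are $q_i\in R_i$ with*
$$\sum_ic(q_i)\le\sum_ic(p_i),\qquad\Big|\sum_i\big(y(q_i)-y(p_i)\big)\Big|\le(4K+2)\delta,\qquad|y(q_i)-y(p_i)|\le D.$$

*Proof.* We assign each index a slope $\lambda_i\in\Lambda_K$ and take $q_i=q_i(\lambda_i)$. The last inequality then holds by the definition of a sketch.

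If $|d_{I_0}(0)|\le(4K+2)\delta$, assign slope $0$ to every index. Otherwise, by the symmetry $(y,\lambda)\mapsto(-y,-\lambda)$, assume $d_{I_0}(0)<-(4K+2)\delta$.

We have $d_i(2^K)\ge0$, since a shift of $-1$ or less would force a cost drop of at least $2^K$. Put $r_0=-(4K+1)\delta$. There are then consecutive slopes $0\le a_0<b_0$ in $\Lambda_0$ with $d_{I_0}(a_0)\le r_0\le d_{I_0}(b_0)$.

*Reserving indices.* Let $h_k=2^k\delta$. At stage $k$ we have a set $I_k$, a number $r_k$, and consecutive slopes $a_k<b_k$ of $\Lambda_k$ with
$$d_{I_k}(a_k)\le r_k+h_k,\qquad d_{I_k}(b_k)\ge r_k-h_k.\tag{2}$$
If one of these two sums is within $h_k$ of $r_k$, stop, and call the corresponding slope $\lambda^*$. Otherwise
$$d_{I_k}(a_k)<r_k-h_k,\qquad d_{I_k}(b_k)>r_k+h_k.\tag{3}$$
The two sums differ by at most $W\le h_K$, so (3) forces $k<K$.

The differences $d_i(b_k)-d_i(a_k)$ are each at most $2h_k$, and their sum over $I_k$ exceeds $2h_k$. Greedily choose a set $S_k\subseteq I_k$ of indices with positive difference such that
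$$2h_k\le d_{S_k}(b_k)-d_{S_k}(a_k)<4h_k.$$
Let $m_k$ be the midpoint of $d_{S_k}(a_k)$ and $d_{S_k}(b_k)$. Put $I_{k+1}=I_k\setminus S_k$ and $r_{k+1}=r_k-m_k$. By (3),
$$d_{I_{k+1}}(a_k)<r_{k+1}+h_k,\qquad d_{I_{k+1}}(b_k)>r_{k+1}-h_k.$$
Let $\mu=(a_k+b_k)/2$. Continue with the slopes $(a_k,\mu)$ if $d_{I_{k+1}}(\mu)\ge r_{k+1}$, and with $(\mu,b_k)$ otherwise. In both cases (2) holds at stage $k+1$.

*Assigning slopes.* We show by downward induction that $I_k$ has an assignment with total shift within $h_k$ of $r_k$. At the last stage, assign $\lambda^*$ to all remaining indices.

Now suppose $I_{k+1}$ has total shift $d'$ within $2h_k$ of $r_{k+1}$. Then $r_k-d'$ is within $2h_k$ of $m_k$. Switch the indices of $S_k$ from $a_k$ to $b_k$ one at a time. Their total shift rises from at most $m_k-h_k$ to at least $m_k+h_k$, in steps of at most $2h_k$. At some moment it is within $h_k$ of $r_k-d'$, which completes the induction.

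The final total shift $d$ therefore lies in $[-(4K+2)\delta,-4K\delta]$.

*Cost.* Let $d_i$ be the chosen shifts. If $a_0=0$, all assigned slopes lie in $[0,2^{-K}]$. Each cost change is then an integer that is at most $2^{-K}W<1$, and so is at most $0$.

If $a_0>0$, then $b_0-a_0=a_0\le\lambda^*$. By (1), $\sum_{i\in S_k}|d_i|<4h_k$. For $i\in S_k$, both $\lambda_i$ and $\lambda^*$ lie in $[a_k,b_k]$, whose length is at most $2^{-k}\lambda^*$. There are at most $K$ reserved sets. The total cost change is thus at most
$$\sum_i\lambda_id_i\le\lambda^*d+\sum_k2^{-k}\lambda^*\cdot4h_k\le\lambda^*(d+4K\delta)\le0.\qquad∎$$

### B.3 The Whole Tree

*Approximation Guarantee:* Fix a decomposition $p=p_1+\dots+p_m$. We track one point in each current set. At each level, add the tracked points of every merged pair, and apply Lemma B.2 to all these sums at once, breaking ties by a fixed rule. Its hypotheses hold because the sets are contained in sums of disjoint groups of input sets.

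The total cost never rises. The total curtailment moves by at most $(4K+2)\delta=\tau/L$ per level. Hence $p$ is represented unless a tracked point is trimmed. This proves the guarantee in (a).

For (b), put $e^{(0)}_u=y(p_u)-z_u$. For $i\ge1$, let $e^{(i)}_u$ be the shift that Lemma B.2 applies to set $u$ at level $i$. Once a tracked point has been trimmed, define all later shifts to be $0$. For every $i\ge0$,
$$|e_u^{(i)}|\le D,\qquad\Big|\sum_ue_u^{(i)}\Big|\le D.$$
For $i=0$ the second bound holds because $\sum_uz_u$ is the projection of $y_0$ onto an interval containing $y(p)$.

Consider the set in a fixed position $v$ at level $\ell$. If no tracked point was trimmed earlier, its tracked point differs from its center by
$$\sum_{i=0}^\ell\ \sum_{u\text{ at level }i\text{ below }v}e_u^{(i)},$$
where $v$ counts as below itself. Condition on the first $i$ shuffles. The numbers $e^{(i)}_u$ are then fixed, and the level-$i$ sets below $v$ form a uniformly random subset of size $j=2^{\ell-i}$.

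Hoeffding's inequality for sampling without replacement [15] says that a sum of $j$ sampled numbers from $[-D,D]$ deviates from its mean by more than $D\sqrt{2j\theta}$ with probability at most $2e^{-\theta}$. Here the mean has absolute value at most $D$. Take $\theta=\ln(4m^2)$. There are at most $m(L+1)\le m^2$ triples $(\ell,v,i)$. With probability at least $1/2$, every offset at every level $\ell$ is therefore at most
$$\sum_{i=0}^\ell D\Big(1+\sqrt{2\theta\,2^{\ell-i}}\Big)\le10D\sqrt{2^\ell\theta}=B_\ell$$
in absolute value. Trimming keeps all points within $B_\ell$ of the center, so no tracked point is lost.

*Runtime:* In (a), the widths at a level sum to at most $W$. Since $\rho\ge1$, Lemma B.1 gives total time $\tilde O(n+(W/\tau)^\rho)$.

In (b), trimming cuts at chain points, so the retained part of the chain is a chain of the trimmed set. The center stays within the set's $y$-range. Chain gaps are at most $D$, so the trimmed width is at most $2B_\ell+2D$. The convolutions at level $\ell$ take time
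$$\tilde O\Big(\frac m{2^\ell}\Big(\frac{2^{\ell/2}D}{\tau}\Big)^\rho\Big)\le\tilde O\big(m(D/\tau)^\rho\big),$$
because $\rho\le2$. The same expression bounds the number of new points. Summing over the $L$ levels proves (b). ∎

## C Proofs of Theorem 5.2 and Corollary 5.3

**Lemma C.1.** *Let $p$ be a fixed schedule for interval $t$ with $y(p)=\Gamma_t+s$ and $0\le s\le U$. Unless one specified call of Combine fails, List$(t,\nu,U)$ contains a point $q$ with*
$$c(q)+\nu y(q)\le c(p)+\nu y(p),\qquad|y(q)-y(p)|\le\alpha\max\{\eta_t,2s\}.$$
*For $\nu$ of logarithmic bit length, the time is $\tilde O(MN+M\alpha^{-\rho})$. The deterministic version takes time $\tilde O(MN+(M/\alpha)^\rho)$.*

*Proof.* Each $A_b$ contains the default and has width at most $\min\{\Delta,\Gamma_t+r\}\le\eta_t+r\le2r$. The calls are thus valid, and there are logarithmically many. Lemma 5.1 gives the runtime.

Take the least $r\ge s$ in the loop, so that $r\le\max\{\eta_t,2s\}$. All strategies used by $p$ are retained for this $r$. Lemma 5.1 provides a point $q$ satisfying both inequalities, with $|y(q)-y(p)|\le\alpha r$.

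It remains to check that step 2 keeps $q$. We have $y(q)\le\Gamma_t+s+\alpha r\le\Gamma_t+2U$. If $r=\eta_t$, then $y(q)\ge\Gamma_t-\alpha\eta_t$. Otherwise $s>r/2\ge\alpha r$, and $y(q)\ge\Gamma_t$. ∎

**Proof of Theorem 5.2.** *Approximation Guarantee:* Fix an optimal schedule with excesses $s_t=y_t-\Gamma_t$. Then $\sum_t(\eta_t+s_t)\le Z$. By Lemma C.1, the lists contain points of total cost at most OPT whose total curtailment is within $2\alpha Z$ of the optimal schedule's. This total is within $3Z$ of $\Gamma$, and each list has width at most $3Z$.

Lemma 5.1 now gives a point of cost at most OPT with $y\le\Gamma+3\alpha Z\le\Gamma+\epsilon Z$. The output costs no more than this point. It meets the relaxed targets because every list point does. By repetition and a union bound, all calls used here succeed with probability at least $0.99$.

*Runtime:* The lists take time $\tilde O(MNT+MT\epsilon^{-\rho})$, which also bounds their total size. The final call takes time near-linear in that size, plus $\tilde O(T\epsilon^{-\rho})$. The deterministic total is $\tilde O(MNT+T(M/\epsilon)^\rho+(T/\epsilon)^\rho)$, which is within the stated bound. ∎

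**Proof of Corollary 5.3.** The proofs above remain valid with $\eta_t=\Gamma_t$, which gives $Z=\Gamma$. Use the deterministic version of Combine inside List. There $W/\tau\le\kappa/\alpha$, so each list takes time $\tilde O(MN+(\kappa/\epsilon)^\rho)$. Use the randomized version for the final call, and note that feasibility implies $\kappa\ge1$. ∎

## D Proof of Theorem 5.4

*Runtime:* The grid has $\tilde O(1/\epsilon)$ prices, and the bisection adds logarithmically many. All have logarithmic bit length. Lemma C.1 gives the stated time for computing the lists. By Lemma 5.1(b), the final call fits in the same bound.

*Correctness:* Choose an optimal schedule $(p_t)$ of least total curtailment. Then $y(p_t)<\Gamma_t+\Delta$ for every $t$. Otherwise, switching one curtailing node to its default would keep the schedule feasible, cost no more, and curtail less.

Put $D=3\Delta$ and $\xi=2\alpha\Delta=\epsilon\Delta/4$, so that $3\xi\le D$. For a point $q$ of interval $t$, write $d=y(q)-y(p_t)$ for its shift and $g=c(q)-c(p_t)$ for its cost change. For a schedule, $d$ and $g$ denote the sums over the intervals. All points of interval $t$ under consideration have $y\in[\Gamma_t-\Delta,\Gamma_t+2\Delta]$, so any two differ by at most $D$.

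By Lemma C.1 and a union bound, with probability at least $0.995$,
$$\text{every computed list }R_t(\nu)\text{ contains a point with }g+\nu d\le0\text{ and }|d|\le\xi.\tag{4}$$
This includes the adaptively chosen prices, since every call uses fresh randomness. Assume (4) from now on.

Each $o_t(\nu)$ then satisfies $g+\nu d\le0$. Thus $o(0)$ costs at most OPT, which justifies step 1. Each $o_t(P)$ has $d\le0$, because $|g|<P$. Hence $o(P)$ satisfies the cap, and the bisection is valid.

**Lemma D.1.** *If step 1 does not stop, one can choose a point from each $R_t$ with total cost at most OPT and total curtailment in $[\Gamma-2D,\Gamma+3\xi]$.*

*Proof.* **Step 1: two schedules around the cap.** Change $o(\nu_1)$ into $o(\nu_2)$ one interval at a time. This yields schedules $o^+$ and $o^-$ that differ in one interval, where $o^+$ violates the cap and $o^-$ satisfies it. Each of their points has
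$$g+\nu_1d\le\zeta D\le\frac1{2T}.\tag{5}$$

If $d(o^-)\ge0$, then $g(o^-)\le1/2$, and so $g(o^-)\le0$ by integrality. Its total curtailment lies in $[\Gamma-D,\Gamma]$, and we are done. We may therefore assume
$$-D\le d(o^-)<0<d(o^+)\le D.$$
The optimal schedule then has total curtailment in $[\Gamma-D,\Gamma]$. It suffices to find a schedule with $g\le0$ and $-D\le d\le3\xi$.

**Step 2: two adjacent prices.** For $\nu\in\Pi$, let $q_t(\nu)$ be a point of $R_t$ with least $|d|$ among those with $g+\nu d\le0$. Denote its shift by $d_t(\nu)$, the sum over a set $S$ by $d_S(\nu)$, and the sum over all intervals by $d(\nu)$. By (4), $|d_t(\nu)|\le\xi$. Applying (1) to the slopes $-b<-a$ gives
$$a<b\ \text{ and }\ d_t(b)<d_t(a)\quad\Longrightarrow\quad d_t(b)\le0\le d_t(a).\tag{6}$$

Suppose first that $d(0)\le2\xi$. If $d(0)\ge0$, take $q(0)$. If $d(0)<0$, change $q(0)$ into $o(0)$ one interval at a time. Every point involved has $g\le0$, and $o(0)$ has positive total shift. Some intermediate schedule therefore has $-D\le d\le0$, as required.

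Now suppose $d(0)>2\xi$. Since $d(P)\le0$, there are consecutive prices $a<b$ in $\Pi$ with
$$d(b)\le2\xi<d(a).$$
If $a=0$, then $b=\zeta$. All points $q_t(a)$ and $q_t(b)$ have $g\le\zeta\xi<1$, and hence $g\le0$. Switching from $q(a)$ to $q(b)$ one interval at a time passes through a schedule with $0<d\le2\xi$, and we are done.

So assume $a>0$. Then $b-a\le a/J$.

**Step 3: choosing the intervals that use these prices.** We find a set $S$ of intervals and a schedule $o\in\{o^+,o^-\}$ with the following properties. Here $d'$ is the total shift of $o$ outside $S$, and $r=2\xi-d'$.

- (i) $|d'|\le4D$ and $(\nu_1-a)d'\ge0$.
- (ii) $d_S(b)\le r\le d_S(a)$, and one of these two endpoints is within $14D$ of $r$.

Let $Q=\min\{d(a),-d(b)\}$. If $Q\le8D$, let $S$ contain all intervals. Then $d'=0$, and both properties hold.

Otherwise put $\theta=8D/Q<1$. If $\nu_1\ge a$, take $o=o^+$ and let $u_t$ be its shift in interval $t$. If $\nu_1<a$, take $o=o^-$ and let $u_t$ be the negative of its shift. In both cases $|u_t|\le D$ and $0<\sum_tu_t\le D$.

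Consider the polytope of $\omega\in[0,1]^T$ with
$$\sum_t\omega_td_t(a)=\theta d(a),\qquad\sum_t\omega_td_t(b)=\theta d(b),\qquad\sum_t\omega_tu_t=\theta\sum_tu_t.$$
It contains $(\theta,\dots,\theta)$, and a vertex has at most three fractional coordinates. Take a vertex. Round each fractional $\omega_t$ to $0$ if $u_t\ge0$, and to $1$ otherwise. Let $S$ be the support of the result.

Rounding lowers $\sum_t\omega_tu_t$ by an amount in $[0,3D]$. Hence $0\le\sum_{t\notin S}u_t\le4D$, which gives (i). Rounding changes each of the other two sums by at most $3\xi\le D$, so
$$7D\le\min\{d_S(a),-d_S(b)\}\le9D.$$
Since $|r|\le5D$, property (ii) follows.

**Step 4: the schedule.** Use $o$ outside $S$. By (5) and (i), the cost change there is at most
$$-\nu_1d'+\tfrac12\le-ad'+\tfrac12.$$

On $S$, start with $q(\mu)$, where $\mu\in\{a,b\}$ is the price whose endpoint in (ii) is nearer to $r$. Switch intervals with $d_t(b)<d_t(a)$ to the other price, one at a time. Each switch moves the total shift toward $r$ by at most $2\xi$. By (ii), the available switches suffice to reach $r$. Stop as soon as the total shift $d''$ on $S$ is within $\xi$ of $r$.

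The total movement is at most $14D+\xi\le15D$. By (6), the absolute shifts of the switched intervals sum to at most $15D$. Also $|d''|\le4D+3\xi\le5D$. The cost change on $S$ is therefore at most
$$-\mu d''+15D(b-a)\le-ad''+20D(b-a)\le-ad''+a\xi,$$
where we used $20D/J=60\epsilon\Delta/256\le\xi$.

The whole schedule has $d=d'+d''\in[\xi,3\xi]$ and
$$g\le-ad+a\xi+\tfrac12\le\tfrac12.$$
Since $g$ is an integer, $g\le0$. ∎

*Approximation Guarantee:* The schedule of Lemma D.1 has total curtailment within $2D=6\Delta$ of $\Gamma$, and every $R_t$ has width at most $D$. By Lemma 5.1(b) and repetition, step 4 of Algorithm 5 represents it with probability at least $0.995$. The representative costs at most OPT and curtails at most $\Gamma+4\xi=\Gamma+\epsilon\Delta$. The output thus has both properties. Finally, every point of $R_t$ has $y\ge\Gamma_t-\alpha\eta_t$, which gives the target bounds. ∎
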